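# The Modified Hestenes-Stiefel Conjugate Gradient Algorithm: Location of the Accumulation Points and Generic R-Linear Convergence for Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence theorems for unrestarted conjugate gradient (CG) methods on nonconvex problems usually control only a subsequence of the iterates. For their modified Hestenes-Stiefel (HS) algorithm with a nonmonotone line search, Yuan and Zhang obtain $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We study the whole sequence generated by the same algorithm. If $f$ is continuously differentiable and the iterates are bounded, then every accumulation point is stationary or lies on the open segment between two stationary accumulation points. Hence bounded iterates converge if distinct stationary points have distinct function values. If the gradient is locally Lipschitz continuous, then for almost every $w$ such that $f(x)-w^Tx$ is bounded below, the iterates for this function converge R-linearly to a stationary point. This holds for every starting point and all admissible steplengths. The limit may be a saddle point.

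**Key Words.** conjugate gradient; nonmonotone line search; global convergence; R-linear convergence.

**AMS subject classifications.** 90C26, 65K05.

## 1. Introduction

This paper concerns the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ has a continuous gradient $g$. With $f_k=f(x_k)$ and $g_k=g(x_k)$, a nonlinear CG method takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.2}$$

where $\alpha_k>0$ comes from a line search. Such methods are usually analyzed under the following hypothesis.

**(H)** The level set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded, and $g$ is Lipschitz continuous on an open convex set containing $\Omega$.

Powell [12] showed that the Polak-Ribière-Polyak (PRP) method can cycle without approaching a stationary point. Gilbert and Nocedal [5] studied the methods PRP+ and HS+, in which negative values of $\beta_k$ are replaced by zero. Under (H), the Wolfe conditions and sufficient descent, they proved

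$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.3}$$

Hager and Zhang [7] and Yuan [14] obtained (1.3) for modified HS formulas that give sufficient descent automatically. Yuan and Zhang [15] added function value information to the formula of [14] and combined it with the nonmonotone line search of Zhang and Hager [16]. Their main theorem [15, Theorem 3.1] states that (H) implies (1.3). This gives one stationary accumulation point. It does not locate the others, and it gives neither convergence of $\{x_k\}$ nor a rate.

Stronger conclusions are known for strongly convex functions [7] and for methods with additional safeguards. Grippo and Lucidi [6] obtain $g_k\to0$ for the PRP method with a specially designed line search. Li and Zhou [10] prove strong convergence and a local R-linear rate for a modified PRP method with the Armijo search. Li, Ni and Zhang [9] treat non-Lipschitz gradients by capping $\beta_k$ so that the angle between $d_k$ and $-g_k$ stays away from $\pi/2$. Restart tests lead to the complexity bounds of [2, 11], and in [11] also to linear convergence when the limit is a strong local minimizer.

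Convergence of the whole sequence can also be derived from Łojasiewicz-type inequalities; see [1], and see [13] for the line search of [16]. These arguments require a strong descent condition, or a decrease of order $\|x_{k+1}-x_k\|^2$ together with a relative error condition. The algorithm of [15] enforces no such condition.

We leave that algorithm and the range of its parameters unchanged, and prove the following results.

- If $f$ is continuously differentiable and the iterates are bounded, then each nonstationary accumulation point lies strictly between two stationary ones (Theorem 3.1). This gives more than (1.3) under less than (H).
- Bounded iterates converge if the stationary points have distinct values. For polynomials of degree at most four with $\Omega$ bounded, $g_k\to0$ (Corollary 3.1).
- Convergence to a nondegenerate stationary point near which $g$ is Lipschitz continuous is R-linear, whatever the signs of the eigenvalues of the Hessian (Theorem 4.1).
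- For almost every linear perturbation of $f$, hypothesis (H) for the perturbed function implies R-linear convergence of the whole sequence. If $g$ is locally Lipschitz continuous on $\mathbb R^n$, a lower bound on the perturbed function can replace (H) (Theorem 4.2).

Section 2 explains the idea and recalls the algorithm. Section 3 locates the accumulation points, Section 4 establishes the rate and the generic result, and Section 5 discusses their scope.

## 2. Motivation and Algorithm

### 2.1. Motivation based on the turning of the search direction

The analysis of Gilbert and Nocedal [5] rests on two ideas, both of which we use. When $\beta_k\ge0$, the direction can turn only slightly if $\|d_k\|/\|g_k\|$ is large. Also, a short step makes $\beta_k$ small, which is their Property (*). They apply these ideas to a sequence whose gradients stay away from zero forever, and reach a contradiction.

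We apply them to each finite stretch of iterations on which the gradient is not small, and show that the total turning of such a stretch tends to zero. In the limit, the iterates therefore move along straight lines and turn only at stationary points. Near a nondegenerate stationary point, a scale-invariant version of this argument gives the rate.

### 2.2. Algorithm

Let $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and

$$y_k^m=y_k+\frac{\max\{\rho_k,0\}}{\|s_k\|^2}s_k,\qquad \rho_k=2(f_k-f_{k+1})+(g_{k+1}+g_k)^Ts_k. \tag{2.1}$$

The parameter of [15] can be written as

$$\beta_k=\max\Big\{0,\ \frac{g_{k+1}^Ty_k^m}{d_k^Ty_k^m}-\mu\frac{\|y_k^m\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k^m)^2}\Big\}. \tag{2.2}$$

The line search of [16] requires

$$f(x_k+\alpha_kd_k)\le C_k+\delta\alpha_kg_k^Td_k, \tag{2.3}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k, \tag{2.4}$$

where $Q_1=1$, $C_1=f_1$, and

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}},\qquad 0\le\eta_k\le\eta_{\max}. \tag{2.5}$$

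**Algorithm 1** (Yuan and Zhang [15])

*Step 0.* Take $x_1\in\mathbb R^n$, $\mu>1/4$, $0<\delta<\sigma<1$ and $0\le\eta_{\max}<1$. Put $d_1=-g_1$ and $k=1$.

*Step 1.* Terminate if $g_k=0$.

*Step 2.* Find any $\alpha_k>0$ satisfying (2.3) and (2.4), and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* Form $d_{k+1}$ from (1.2) and (2.2), and perform the update (2.5).

*Step 4.* Increase $k$ by one and return to Step 1.

The stopping tolerance is zero because we study the asymptotic behavior. Finite termination gives a stationary point, so we consider only infinite sequences. A *run* is any infinite sequence generated by Algorithm 1, with any admissible choices of $\alpha_k$ and $\eta_k$.

## 3. The sufficient descent property and the global convergence

Throughout the paper,

$$u_k=\frac{d_k}{\|d_k\|},\qquad \tau_k=\frac{\|d_k\|}{\|g_k\|},\qquad p_k=-g_k^Tu_k,$$

$$c=1-\frac1{4\mu},\qquad \nu=1-\eta_{\max},\qquad B=\frac{\max\{1,\mu/(1-\sigma)\}}{c(1-\sigma)}.$$

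In the first lemma, (3.1) is from [7, 15] and (3.2) is from [5]. Inequality (3.3) takes the place of Property (*). Unlike the proof of [15, Lemma 3.5], its proof uses no lower bound on $\alpha_k$.

**Lemma 3.1.** *Every run satisfies*

$$g_k^Td_k\le-c\|g_k\|^2,\quad\text{that is,}\quad p_k\ge c\|g_k\|/\tau_k, \tag{3.1}$$

$$\|u_{k+1}-u_k\|\le 2/\tau_{k+1}, \tag{3.2}$$

$$\tau_{k+1}\le1+B\,\frac{\|y_k^m\|}{\|g_k\|}\Big(1+\frac{\|y_k^m\|}{\|g_{k+1}\|}\Big)\tau_k. \tag{3.3}$$

**Proof.** Relation (3.1) holds for $k=1$. Suppose that it holds for $k$. By (2.1) and (2.4),

$$d_k^Ty_k^m\ge g_{k+1}^Td_k+|g_k^Td_k|\ge(1-\sigma)|g_k^Td_k|\ge c(1-\sigma)\|g_k\|^2>0.$$

Put $t=g_{k+1}^Td_k/d_k^Ty_k^m$. The same inequalities and (2.4) give $-\sigma/(1-\sigma)\le t\le1$, so $|t|\le1/(1-\sigma)$.

If $\beta_k=0$, then (3.1) is clear for $k+1$. Otherwise,

$$g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2+t\,g_{k+1}^Ty_k^m-\mu t^2\|y_k^m\|^2\le-\|g_{k+1}\|^2+\frac{\|g_{k+1}\|^2}{4\mu},$$

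which completes the induction. Next,

$$0\le\beta_k\le\frac{\|g_{k+1}\|\|y_k^m\|+\mu|t|\|y_k^m\|^2}{d_k^Ty_k^m}\le B\,\frac{\|y_k^m\|(\|g_{k+1}\|+\|y_k^m\|)}{\|g_k\|^2}.$$

Together with $\|d_{k+1}\|\le\|g_{k+1}\|+\beta_k\|d_k\|$, this gives (3.3). Finally,

$$\|d_{k+1}\|(u_{k+1}-u_k)=-g_{k+1}+(\beta_k\|d_k\|-\|d_{k+1}\|)u_k.$$

Since $\beta_k\ge0$, the last coefficient has absolute value at most $\|\beta_kd_k-d_{k+1}\|=\|g_{k+1}\|$. This proves (3.2). ∎

We also recall the basic properties of the reference values [16]. Induction gives $1\le Q_k\le1/\nu$, and (2.5) gives $C_k-C_{k+1}=(C_k-f_{k+1})/Q_{k+1}$. Hence, by (2.3),

$$f_{k+1}\le C_{k+1},\qquad C_k-C_{k+1}\ge\nu(C_k-f_{k+1})\ge\nu\delta\,p_k\|s_k\|>0. \tag{3.4}$$

In particular, all iterates lie in $\Omega$. Every ordinary Wolfe step satisfies (2.3) and (2.4), so Step 2 can always be carried out when $f$ is bounded below.

**Assumption 3.1.** The function $f$ is continuously differentiable and the run $\{x_k\}$ is bounded.

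This holds whenever $\Omega$ is bounded. Fix a closed ball of diameter $D$ containing the run. Let $\omega(t)$ be the maximum of $\|g(x)-g(x')\|$ over points of this ball with $\|x-x'\|\le t$. Then $\omega$ is nondecreasing, and $\omega(t)\to0$ as $t\to0$.

**Lemma 3.2.** *Under Assumption 3.1,*

$$\|y_k^m\|\le3\omega(\|s_k\|),\qquad(1-\sigma)p_k\le\omega(\|s_k\|). \tag{3.5}$$

*Moreover, $C_k$ and $f_k$ have a common finite limit $f^*$, and $p_k\to0$.*

**Proof.** For some $\xi$ between $x_k$ and $x_{k+1}$ we have $\rho_k=(g_{k+1}+g_k-2g(\xi))^Ts_k$. Thus $|\rho_k|\le2\omega(\|s_k\|)\|s_k\|$, which gives the first inequality. The second follows from $(1-\sigma)p_k\le y_k^Tu_k$, which is (2.4).

The sequence $C_k$ decreases and is bounded below because $C_k\ge f_k$. By (3.4), $C_k-f_{k+1}\to0$ and $p_k\|s_k\|\to0$. If $p_k$ stayed away from zero on a subsequence, then $s_k\to0$ on that subsequence, contrary to (3.5). ∎

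For $i<j$, define the total turning of the polygonal path $x_i,\dots,x_j$ by

$$R(i,j)=\sum_{i<k<j}\|u_k-u_{k-1}\|.$$

**Lemma 3.3.** *Suppose that $\tau_k\ge T'>0$ for $i<k<j$. Let $t_k\ge0$, $i<k<j-1$, be numbers such that $t_k\le1$ implies $\tau_{k+1}\le\tau_k/2$. Then*

$$R(i,j)\le\frac4{T'}\Big(1+\sum_{i<k<j-1}t_k\Big).$$

**Proof.** We may assume $j\ge i+2$. Considering $t_k\le1$ and $t_k>1$ separately, we get

$$\frac1{\tau_k}\le\frac1{2\tau_{k+1}}+\frac{t_k}{T'}\qquad(i<k<j-1).$$

Add these inequalities and $1/\tau_{j-1}\le1/T'$. The sum $\Sigma=\sum_{i<k<j}1/\tau_k$ then satisfies $\Sigma\le\Sigma/2+(1+\sum t_k)/T'$. By (3.2), $R(i,j)\le2\Sigma$. ∎

**Lemma 3.4.** *Let Assumption 3.1 hold and let $\varepsilon>0$. There are numbers $\theta_i\to0$ with the following property. If $i$ is large enough, $j>i$, and $\|g_k\|\ge\varepsilon$ for $i<k<j$, then*

$$R(i,j)\le\theta_i,\qquad\sum_{k=i}^{j-1}\|s_k\|\le2D. \tag{3.6}$$

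*Furthermore, $\|g_k\|<\varepsilon$ for infinitely many $k$.*

**Proof.** Choose $\lambda>0$ so small that

$$2B\,\frac{3\omega(\lambda)}{\varepsilon}\Big(1+\frac{3\omega(\lambda)}{\varepsilon}\Big)\le\frac12.$$

Put $T_i=c\varepsilon/\sup_{k>i}p_k$ and $\theta_i=8(1+D/\lambda)/T_i$. By Lemma 3.2, $\theta_i\to0$. Let $i$ be so large that $\theta_i\le1$. By (3.1), $\tau_k\ge T_i\ge2$ for $i<k<j$. For $i<k<j-1$ we therefore have $\tau_{k+1}\le2(\tau_{k+1}-1)$, and (3.3) and (3.5) show that

$$\|s_k\|\le\lambda\ \Longrightarrow\ \tau_{k+1}\le\tau_k/2. \tag{3.7}$$

Write $R=R(i,j)$ and $S=\sum_{k=i}^{j-1}\|s_k\|$. Lemma 3.3 with $t_k=\|s_k\|/\lambda$ gives $R\le4(1+S/\lambda)/T_i$. On the other hand, summation by parts gives

$$S=\sum_{k=i}^{j-1}u_k^T(x_{k+1}-x_k)=u_{j-1}^T(x_j-x_i)-\sum_{i<k<j}(u_k-u_{k-1})^T(x_k-x_i)\le D(1+R).$$

Since $4D/(\lambda T_i)\le1/2$, these two bounds yield $R\le\theta_i/2+R/2$. This proves (3.6).

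Suppose that $\|g_k\|\ge\varepsilon$ for all large $k$. Letting $j\to\infty$ in (3.6), we get $s_k\to0$. Then (3.7) forces $\tau_k\to0$, which contradicts $\tau_k\ge2$. ∎

Let $X$ be the set of accumulation points of the run, and let $X_0=\{x\in X: g(x)=0\}$.

**Theorem 3.1.** *Let Assumption 3.1 hold. Then $X_0\ne\emptyset$ and $f=f^*$ on $X$. For every $z\in X\setminus X_0$ there are a unit vector $u$ and numbers $t',t''>0$ such that*

$$z-t'u\in X_0,\qquad z+t''u\in X_0,\qquad g(z)^Tu=0.$$

*In particular, $X$ and $X_0$ have the same convex hull, and every extreme point of this hull is a stationary accumulation point.*

**Proof.** The first two assertions follow from Lemmas 3.4 and 3.2. Let $z\in X\setminus X_0$. Choose an infinite index set $\mathcal K$ along which $x_k\to z$ and $u_k$ converges to a unit vector $u$. Then $g(z)^Tu=-\lim p_k=0$.

Fix $0<\varepsilon<\|g(z)\|$. For large $k\in\mathcal K$ we have $\|g_k\|\ge\varepsilon$. Let $i<k<j$ be the indices nearest to $k$ on either side at which the gradient norm is less than $\varepsilon$. By Lemma 3.4 they exist, $i\to\infty$ as $k\to\infty$, and (3.6) holds. Thus $\|u_l-u_k\|\le\theta_i$ for $i\le l<j$. The numbers $t_k'=\sum_{l=i}^{k-1}\|s_l\|$ and $t_k''=\sum_{l=k}^{j-1}\|s_l\|$ lie in $[0,2D]$, and

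$$\|x_i-(x_k-t_k'u_k)\|\le2D\theta_i,\qquad\|x_j-(x_k+t_k''u_k)\|\le2D\theta_i.$$

Passing to a subsequence of $\mathcal K$, we obtain $t_\varepsilon',t_\varepsilon''\in[0,2D]$ such that $z-t_\varepsilon'u$ and $z+t_\varepsilon''u$ belong to $X$ and have gradient norm at most $\varepsilon$.

Now let $\varepsilon\to0$ along a sequence on which $t_\varepsilon'\to t'$ and $t_\varepsilon''\to t''$. Since $X$ is closed, $z-t'u$ and $z+t''u$ belong to $X_0$. Both $t'$ and $t''$ are positive because $g(z)\ne0$. ∎

**Corollary 3.1.** *Let Assumption 3.1 hold, and put $S^*=\{x: g(x)=0,\ f(x)=f^*\}$.*

*(i) The run converges if and only if $X_0$ is a single point. In particular, it converges to a stationary point if distinct stationary points of $f$ have distinct values.*

*(ii) If $S^*$ is convex, then $g_k\to0$.*

*(iii) If $f$ is a polynomial of degree at most four and $\Omega$ is bounded, then $g_k\to0$.*

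**Proof.** Parts (i) and (ii) follow from $X\subset\operatorname{conv}X_0$ and $X_0\subset S^*$. For (iii), suppose that $z\in X\setminus X_0$. By Theorem 3.1, the polynomial $t\mapsto f(z+tu)-f^*$ and its derivative vanish at $-t'$, $0$ and $t''$. It is therefore identically zero. Then $\Omega$ contains a line, which is impossible. ∎

Hypothesis (H) alone does not make the iterates converge, as the next example shows.

**Example 3.1.** Let $n=1$ and $x_k=(-1)^k(1+2^{-k})$. Take a smooth function $\chi\ge0$ that is supported in $[-1,1]$ and equals $1$ near $0$, and put

$$f(x)=\max\{0,|x|-2\}^2+\sum_{k\ge1}8^{-k}\Big(1+\frac{(-1)^k}{8}(x-x_k)\Big)\chi\big(2^{k+1}(x-x_k)\big).$$

The terms of the series have disjoint supports in $(-2,2)$ and $C^2$ norms $O(2^{-k})$, so (H) holds. We have $f_k=8^{-k}$ and $g_k=(-1)^k8^{-k-1}$. Inductively, (3.1) shows that $d_k$ points from $x_k$ toward $x_{k+1}$. This step satisfies (2.4) because $g_{k+1}d_k>0$. It satisfies (2.3) because $|s_k|<3$ and $f_{k+1}\le f_k-3|g_k|$. Thus $\{x_k\}$ is a run with the two accumulation points $\pm1$.

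## 4. The R-linear convergence

### 4.1. Convergence to a nondegenerate stationary point

**Assumption 4.1.** The run converges to a point $x^*$. The gradient $g$ is Lipschitz continuous near $x^*$ and is differentiable at $x^*$ with a nonsingular derivative $H$.

By Theorem 3.1, $g(x^*)=0$. We normalize $x^*=0$ and $f(x^*)=0$, and put $r_k=\|x_k\|>0$. Then $C_k$ decreases strictly to $0$.

Choose a closed ball about $0$ and constants $0<L_0\le L$ such that, on this ball, $g$ is $L$-Lipschitz and $\|g(x)\|\ge L_0\|x\|$. In this subsection all indices are so large that the iterates remain in the ball. Constants hidden in $O(\cdot)$ depend only on $L_0$, $L$ and the parameters in Step 0.

Since $g(x)=Hx+o(\|x\|)$ and $f(x)=\int_0^1g(tx)^Tx\,dt$, we have

$$L_0r_k\le\|g_k\|\le Lr_k,\qquad 2|f_k|\le Lr_k^2,\qquad g_k^Tx_k=2f_k+o(r_k^2). \tag{4.1}$$

Also, (3.5) holds with $Lt$ in place of $\omega(t)$. Put

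$$A=2B(3L/L_0)^2+2,\qquad T=192A,\qquad\kappa=\frac{\nu\delta(1-\sigma)c^2L_0^2}{LT^2}<L.$$

Call $k$ a *turning index* if $\tau_k\le T$. By (3.4), (3.5) and (3.1), every turning index satisfies

$$C_k>C_k-C_{k+1}\ge\nu\delta(1-\sigma)p_k^2/L\ge\kappa r_k^2. \tag{4.2}$$

An interval of indices $[i,j]$ with $i<j$ is a *block* if $\tau_k>T$ for $i<k<j$. Subintervals of a block with at least two elements are again blocks. We measure steps in the distance ratio metric of $\mathbb R^n\setminus\{0\}$:

$$\ell_k=\log\Big(1+\frac{\|s_k\|}{\min\{r_k,r_{k+1}\}}\Big),\qquad\Lambda(a,b)=\sum_{k=a}^{b-1}\ell_k.$$

We write $\log^+t=\max\{0,\log t\}$.

**Lemma 4.1.** *Under Assumption 4.1,*

$$\tau_{k+1}\le e^{A\ell_k-1}\tau_k\qquad\text{whenever }\tau_{k+1}\ge2. \tag{4.3}$$

*If $[i,j]$ is a block and $\tau_k\ge T'>0$ for $i<k<j$, then*

$$R(i,j)\le\frac{16A}{T'}\Big(1+\sum_{i<k<j-1}\ell_k\Big), \tag{4.4}$$

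$$j-i\le1+\log^+\tau_i+A\Lambda(i,j). \tag{4.5}$$

*The choice $T'=T$ is always allowed and gives the factor $1/12$ in (4.4).*

**Proof.** Let $K=3L/L_0\ge1$. By (3.5) and (4.1),

$$\frac{\|y_k^m\|}{\|g_k\|}\le K(e^{\ell_k}-1)\le K\ell_ke^{\ell_k},\qquad1+\frac{\|y_k^m\|}{\|g_{k+1}\|}\le Ke^{\ell_k}.$$

If $\tau_{k+1}\ge2$, then (3.3) gives $\tau_{k+1}\le2BK^2\ell_ke^{2\ell_k}\tau_k$. The inequality $t\le e^{t-1}$ with $t=2BK^2\ell_k$ yields (4.3).

Since $e^{-3/4}<1/2$, Lemma 3.3 applies with $t_k=4A\ell_k$ and gives (4.4). Inequality (4.5) is trivial if $j=i+1$. Otherwise, (4.3) for $k=i,\dots,j-2$ gives

$$0\le\log\tau_{j-1}\le\log\tau_i+A\Lambda(i,j)-(j-1-i).\qquad∎$$

The next lemma shows that a block consists of one approach to $x^*$ followed by one departure from it. Either part may be empty.

**Lemma 4.2.** *Under Assumption 4.1, every block $[i,j]$ contains an index $v$ such that $r_v\le r_{v+1}\le\dots\le r_j$ and*

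$$\Lambda(a,b)\le2\log(r_a/r_b)+25\qquad(i\le a\le b\le v), \tag{4.6}$$

$$\Lambda(a,b)\le2\log(r_b/r_a)+25\qquad(v\le a\le b\le j). \tag{4.7}$$

**Proof.** Put

$$\varphi_k=u_k^Tx_k/r_k,\qquad\psi_k=u_k^Tx_{k+1}/r_{k+1},\qquad\gamma_k=\psi_k-\varphi_k.$$

Then $|\varphi_k|,|\psi_k|\le1$ and $|\varphi_k-\psi_{k-1}|\le\|u_k-u_{k-1}\|$.

We first examine a single step, writing $r=r_k$, $r'=r_{k+1}$ and $s=\|s_k\|$. The identities $r'^2=r^2+2sr\varphi_k+s^2$ and $r^2=r'^2-2sr'\psi_k+s^2$ give

$$\gamma_k=\frac{(r+r')\big(s^2-(r'-r)^2\big)}{2srr'}\ge\frac{s-|r'-r|}{2\min\{r,r'\}}\ge0.$$

Hence $e^{\ell_k}\le\max\{r,r'\}/\min\{r,r'\}+2\gamma_k$, and so

$$\ell_k\le|\log(r'/r)|+2\gamma_k. \tag{4.8}$$

We shall use the following two consequences.

(a) If $\varphi_k\ge0$, then $r'>r$ and $\ell_k\le\log(r'/r)+2\gamma_k$.

(b) If $\psi_k\le1/2$, then $\ell_k\le\log(r/r')+6\gamma_k$.

Statement (a), and statement (b) for $r'\le r$, follow at once from the first identity and (4.8). Suppose that $\psi_k\le1/2$ and $r'>r$. From $r\ge x_k^Tx_{k+1}/r'=r'-s\psi_k$ we get $r'-r\le s/2$, and therefore $\gamma_k\ge s/(4r)$. Thus $\ell_k+\log(r'/r)\le s/r+s/(2r)\le6\gamma_k$, which proves (b). When both (a) and (b) apply, their sum gives $\ell_k\le4\gamma_k$.

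If $\psi_k\le1/2$ for all $k\in[i,j)$, put $v=j$. Otherwise, let $h$ be the first index in $[i,j)$ with $\psi_h>1/2$. We claim that $\varphi_l\ge0$ for $h<l<j$.

If not, let $l$ be the first index in $(h,j)$ with $\varphi_l<0$, and let $a$ be the last index in $[h,l)$ with $\psi_a>1/2$. Both (a) and (b) apply for $a<k<l$. With $E=\sum_{a<k<l}\gamma_k\ge0$, inequality (4.4) for the block $[a,l+1]$ gives

$$\varphi_l\ge\psi_a+E-R(a,l+1)\ge\frac12+E-\frac{1+4E}{12}>0.$$

This contradiction proves the claim. Put $v=h+1$ if $r_{h+1}\le r_h$, and $v=h$ otherwise.

Apply (b) to the steps before $h$, (4.8) to step $h$, and (a) to the steps after $h$. If there is no index $h$, apply (b) to all steps. In every case $r_k$ increases on $[v,j]$, and

$$\ell_k\le\log(r_k/r_{k+1})+6\gamma_k\quad(i\le k<v),\qquad\ell_k\le\log(r_{k+1}/r_k)+6\gamma_k\quad(v\le k<j).$$

Finally, for any $i\le a<b\le j$, (4.4) gives

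$$\sum_{k=a}^{b-1}\gamma_k=\psi_{b-1}-\varphi_a-\sum_{a<k<b}(\varphi_k-\psi_{k-1})\le2+\frac{1+\Lambda(a,b)}{12}.$$

Summing the bounds on $\ell_k$ and moving $\Lambda(a,b)/2$ to the left side, we obtain (4.6) and (4.7). ∎

Combining (4.5) and (4.6), we have

$$k-i\le1+25A+\log^+\tau_i+2A\log(r_i/r_k)\qquad(i\le k\le v). \tag{4.9}$$

It remains to exclude long blocks on which $C_k$ hardly decreases. The difficulty is that the nonmonotone search allows the iterates to pass very close to $x^*$ and then move away with a very large $\tau_k$.

**Lemma 4.3.** *Under Assumption 4.1, there is a constant $M>0$, depending only on $L_0$, $L$ and the parameters, such that all sufficiently large consecutive turning indices $i<j$ satisfy*

$$j-i\le M\log(C_{i-1}/C_j).$$

**Proof.** Put $G=\log(C_{i-1}/C_j)$. Call $k$ *low* if $2f_k\le C_{k-1}$, and *high* otherwise. By (3.4), a low index satisfies $\log(C_{k-1}/C_k)\ge\nu/2$. Hence $[i,j]$ contains at most $2G/\nu$ low indices. By (4.1), a high index satisfies $Lr_k^2\ge2f_k>C_k$.

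If $i$ is low, then $G\ge\nu/2$. If $i$ is high, then (4.2) gives $C_i-C_{i+1}\ge(\kappa/L)C_i$, so $G\ge\kappa/L$. It is therefore enough to show that $[i,j]$ contains $O(1+G)$ high indices.

By (4.2) at $i$ and at $j$, every high index $k\in[i,j]$ satisfies

$$Lr_k^2\ge2f_k\ge C_j\ge\kappa r_j^2,\qquad\frac{r_i^2}{r_k^2}\le\frac L\kappa e^G. \tag{4.10}$$

Let $v$ be given by Lemma 4.2. Since $\tau_i\le T$, (4.9) and (4.10) show that every high index $k\in[i,v]$ has $k-i=O(1+G)$. If $(v,j)$ contains no high index, we are done. Otherwise, let $h$ be the first high index in $(v,j)$. We prove that $j-h=O(1+G)$. Put $\zeta=\kappa/(4L)<1$.

*Case i: $r_v\ge\zeta r_h$.* By (4.6), (4.7) and (4.10),

$$\Lambda(i,j)\le2\log\frac{r_i}{\zeta r_h}+2\log\frac{r_j}{\zeta r_h}+50\le G+O(1).$$

Then (4.5) gives $j-i=O(1+G)$.

*Case ii: $r_v<\zeta r_h$.* We show that $\tau_h=O(1)$. Let $a$ be the last index in $[v,h)$ with $r_a<\zeta r_h$. By (4.7),

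$$\Lambda(a+1,h)\le\Lambda_0:=2\log(1/\zeta)+25.$$

Hence (4.3) gives $\tau_k\ge e^{-A\Lambda_0}\tau_h$ for $a<k\le h$. Applying (4.4) to the block $[a,h+1]$, we obtain

$$\|u_k-u_h\|\le R(a,h+1)\le\frac{16Ae^{A\Lambda_0}(1+\Lambda_0)}{\tau_h}\qquad(a\le k\le h).$$

Since $r_k\le r_h$ on $[a,h]$, we also have

$$\sum_{k=a}^{h-1}\|s_k\|\le2r_h+r_h\sum_{a<k<h}(e^{\ell_k}-1)\le(1+e^{\Lambda_0})r_h.$$

By (4.10), $2f_h\ge\kappa r_j^2\ge\kappa r_h^2$. For large $i$, the last relation in (4.1) therefore gives $g_h^Tx_h\ge\kappa r_h^2/2$. Using $x_h=x_a+\sum_{k=a}^{h-1}\|s_k\|u_k$ and $g_h^Tu_h<0$, we find

$$\frac\kappa2r_h^2\le g_h^Tx_a+\sum_{k=a}^{h-1}\|s_k\|\,g_h^T(u_k-u_h)\le\frac\kappa4r_h^2+O\Big(\frac{r_h^2}{\tau_h}\Big).$$

Thus $\tau_h=O(1)$. By (4.7) and (4.10), $\Lambda(h,j)\le\log(L/\kappa)+25$. Now (4.5) for the block $[h,j]$ gives $j-h=O(1)$. ∎

**Theorem 4.1.** *Under Assumption 4.1, there are $q\in(0,1)$ and $\Gamma>0$ such that, for all $k$,*

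$$\|x_k-x^*\|\le\Gamma q^k,\qquad\|g_k\|\le\Gamma q^k,\qquad|f_k-f(x^*)|\le\Gamma q^{2k}. \tag{4.11}$$

*The factor $q$ depends only on $L_0$, $L$, $\mu$, $\delta$, $\sigma$ and $\eta_{\max}$. The constant $\Gamma$ may depend on the run.*

**Proof.** Put $q=\exp(-1/\max\{2A,4M\})$. By (4.1), it suffices to show that $r_kq^{-k}$ is bounded.

*Case i: there are finitely many turning indices.* Fix a large $i$ beyond all of them. Given $k>i$, choose $j>k$ with $r_j<r_k$. Then $[i,j]$ is a block. Its index $v$ exceeds $k$, because the radii are nondecreasing on $[v,j]$. By (4.9), $r_ke^{k/(2A)}$ is bounded independently of $k$.

*Case ii: there are infinitely many turning indices.* List the sufficiently large ones as $i_0<i_1<\cdots$. When we add the inequalities of Lemma 4.3, each term $\log(C_{k-1}/C_k)$ is counted at most twice. Hence

$$i_t-i_0\le2M\log(C_{i_0-1}/C_{i_t}).$$

By (4.2), there is a constant $\Gamma_0$ with $r_{i_t}\le(C_{i_t}/\kappa)^{1/2}\le\Gamma_0q^{i_t}$ for all $t$.

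Now let $k$ lie in the block $[i,j]=[i_t,i_{t+1}]$, and take $v$ from Lemma 4.2. If $k\ge v$, then $r_k\le r_j\le\Gamma_0q^k$. If $k\le v$, then (4.9) and $\tau_i\le T$ give $r_k=O(r_iq^{k-i})=O(\Gamma_0q^k)$. ∎

### 4.2. Almost every linear perturbation

For $w\in\mathbb R^n$, put $f^w(x)=f(x)-w^Tx$. Its stationary points are the solutions of $g(x)=w$. Let $U$ be the open set of points near which $g$ is Lipschitz continuous.

For smooth functions, parts (i) and (ii) of the next lemma are classical facts of Morse theory (see [8]). Linear perturbations are also a standard way to express genericity in optimization (see [3]). Since $f$ need not be twice differentiable, we give a proof. It uses the following results, found in [4].

- A Lipschitz map $g:\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere and maps null sets to null sets.
- For such a map and a measurable set $E$, the area formula $\int_E|\det g'(x)|\,dx=\int\#(E\cap g^{-1}(w))\,dw$ holds.
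- A measurable set has density one at almost all of its points.

**Lemma 4.4.** *Let $f$ be continuously differentiable. There is a Lebesgue null set $N\subset\mathbb R^n$ such that every $w\notin N$ has the following properties.*

*(i) At each $x\in U$ with $g(x)=w$, the map $g$ is differentiable with a nonsingular derivative.*

*(ii) Distinct stationary points of $f^w$ in $U$ have distinct values of $f^w$.*

*(iii) If $f^w$ is bounded below, then all its level sets $\{x: f^w(x)\le t\}$ are bounded.*

**Proof.** (i) Cover $U$ by countably many balls on which $g$ is Lipschitz continuous. In each ball, the points of nondifferentiability form a null set, whose image is null. By the area formula, the image of the set where $\det g'=0$ is null as well.

(ii) For each positive integer $l$, the set

$$F_l=\{x:\ \|g(x')-g(x)\|\ge\|x'-x\|/l\ \text{ whenever }\|x'-x\|<1/l\}$$

is closed. Every point at which $g$ has a nonsingular derivative lies in some $F_l$. Write each $F_l$ as a countable union of compact pieces $P$ of diameter less than $1/l$. On each piece, $g$ has a Lipschitz inverse $\xi_P:g(P)\to P$.

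Put $V_P(w)=f^w(\xi_P(w))$. For $w,w'\in g(P)$, write $\xi=\xi_P(w)$ and $\xi'=\xi_P(w')$. Since $g(\xi)=w$, as $w'\to w$ we have

$$V_P(w')-V_P(w)=\big[f(\xi')-f(\xi)-w^T(\xi'-\xi)\big]-(w'-w)^T\xi'=-\xi^T(w'-w)+o(\|w'-w\|).$$

For two pieces $P$ and $P'$, consider the Borel set

$$Z=\{w\in g(P)\cap g(P'):\ V_P(w)=V_{P'}(w),\ \xi_P(w)\ne\xi_{P'}(w)\}.$$

If $w\in Z$ and $w'\to w$ within $Z$, then subtracting the two expansions gives

$$(\xi_P(w)-\xi_{P'}(w))^T(w'-w)=o(\|w'-w\|).$$

The part of $Z$ within distance $t$ of $w$ therefore lies in a slab of width $o(t)$. Thus $Z$ has density zero at each of its points, and is null. There are countably many pairs of pieces. Every $w$ that satisfies (i) and lies in none of the sets $Z$ satisfies (ii).

(iii) The set $W=\{w:\inf f^w>-\infty\}$ is convex, so its boundary is null. If $w$ is an interior point of $W$, then for some $t>0$ the $2n$ points obtained by changing one coordinate of $w$ by $\pm t$ lie in $W$. It follows that $f^w(x)-t\|x\|_\infty$ is bounded below. ∎

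**Theorem 4.2.** *Let $f$ be continuously differentiable. There is a Lebesgue null set $N$, depending only on $f$, with the following property. Let $w\notin N$, and apply Algorithm 1 to $f^w$ with any starting point, any admissible parameters and any admissible steplengths. Suppose that one of the following conditions holds:*

*(a) $f^w$ and the starting point satisfy (H);*

*(b) $g$ is locally Lipschitz continuous on $\mathbb R^n$ and $f^w$ is bounded below.*

*Then either the algorithm terminates at a stationary point of $f^w$, or the whole sequence converges R-linearly to such a point and (4.11) holds for $f^w$.*

**Proof.** Take $N$ from Lemma 4.4, and let $\Omega$ be the level set of $f^w$. In case (a), $\Omega$ is a compact subset of $U$ by hypothesis. In case (b), the same is true by Lemma 4.4(iii). So the algorithm is well defined, and every run is bounded with $X\subset\Omega\subset U$.

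By Theorem 3.1, $X_0$ is nonempty and $f^w$ is constant on it. By Lemma 4.4(ii), $X_0$ is a single point $x^*$. Corollary 3.1(i) gives $x_k\to x^*$. By Lemma 4.4(i), Assumption 4.1 holds, and Theorem 4.1 applies. ∎

For example, if $g$ is locally Lipschitz continuous and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, then (b) holds for every $w$. Example 3.1 shows that $N$ cannot in general be empty.

## 5. Conclusion

(i) For the algorithm of Yuan and Zhang, the conclusion $\liminf\|g_k\|=0$ has been strengthened to a statement about every accumulation point. Only continuous differentiability and bounded iterates are needed. For almost every linear perturbation, the original hypothesis (H), imposed on the perturbed function, gives R-linear convergence of the whole sequence.

(ii) Formula (2.2) enters the proofs only through (3.1)–(3.3) and the first bound in (3.5). With $y_k$ in place of $y_k^m$, these relations hold for the modified HS formula of [14]. With suitable constants, they also hold for PRP+ and HS+ whenever sufficient descent is enforced, as in [5]. Theorems 3.1, 4.1 and 4.2 therefore apply to the runs of these methods as well. The monotone Wolfe search is the case $\eta_k=0$.

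(iii) We do not claim that $g_k\to0$ for every function satisfying (H), or that the limit is a local minimizer. Theorem 4.2 says nothing about a particular $w$, such as $w=0$; for a given function, one uses Corollary 3.1 and Theorem 4.1. Since $\Gamma$ depends on the run, (4.11) is a convergence rate and not a uniform worst-case complexity bound.
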